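\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate,xcolor,tcolorbox}
\tcbset{center,width=\textwidth,colback=pink!20,colframe=pink!80,coltitle=black}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Optimal channel numbers for stably invertible convolutional ReLU layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fully connected ReLU layer with Gaussian weights is bi-Lipschitz once it expands the dimension by a constant factor. We determine what replaces this rule for convolutional layers. For $n$ input channels and Gaussian filters of side length $K$, order $n+\log K$ output channels are necessary and sufficient for Lipschitz bounds that depend on neither the filter size nor the signal size. A constant expansion does not even give injectivity. The proof starts from the midpoint inequality of Freeman and Haider.
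\end{abstract}

\end{frontmatter}

\section{Introduction}

A ReLU layer erases about half of the coefficients that it computes. Whether the remaining ones determine the input, and how sensitive the reconstruction is to noise, matters whenever a network serves as a generative prior or is interpreted by inverting its features. For randomly initialized weights this becomes a question about the architecture: how much redundancy does the layer need? The answer is well understood when all weights are independent. Networks for images and audio, however, reuse the same weights at every position, so that a fixed amount of randomness has to serve signals of unbounded size.

We fix a spatial dimension $d$ and consider $n$ input channels, $m$ output channels, and filters supported on $B=\{0,\dots,K-1\}^d$. The filters $g_1,\dots,g_m:B\to\RR^n$ have independent standard Gaussian entries and act on a signal $x:\ZZ^d\to\RR^n$ by
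\[
(g_j*x)(t)=\sum_{s\in B}\langle g_j(s),x(t-s)\rangle .
\]
On $N$-periodic signals, we obtain the \textit{convolutional ReLU layer}
\begin{align}\label{eq:layer}
\begin{split}
\Phi_N:\ell_2(\ZZ_N^d;\RR^n)&\to\ell_2(\ZZ_N^d;\RR^m)\\
x&\mapsto (mK^d)^{-1/2}\big(\relu(g_j*x)\big)_{j=1}^m,
\end{split}
\end{align}
where $\relu(u)=\max(0,u)$. Its optimal lower and upper Lipschitz bounds $\kappa_L$ and $\kappa_U$ are the infimum and supremum of $\|\Phi_N(x)-\Phi_N(y)\|/\|x-y\|$ over $x\neq y$, and $\kappa_U/\kappa_L$ is its condition number. Three settings show what is known.\\

\noindent\textbf{A. Fully connected layers}.
This is the case $K=N=1$. Puthawala et al.~\cite{puthawala} showed that $m\geq10.5\,n$ gives injectivity with high probability, and the exact threshold is the subject of \cite{maillard,xie}. A larger constant expansion gives a condition number close to $\sqrt2$ \cite{xia}.\\

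\noindent\textbf{B. Linear filterbanks}.
Without the activation, and for $d=n=1$, Haider et al.~\cite{haider} found that long Gaussian filters are poorly conditioned. From an extreme value heuristic and from simulations, they proposed the scaling law $m\propto\log K$ for keeping the condition number constant.\\

\noindent\textbf{C. Convolutional ReLU layers}.
Suitably designed filters give bi-Lipschitz layers \cite{mallat}, and $m=2n$ is enough if every filter is paired with its negative. A sufficient condition for injectivity is given in \cite[Theorem 4]{puthawala}. By a dimension count, it leaves room for a number of filters that is independent of $K$, but this does not tell us whether random filters satisfy it. The analysis of random filters in \cite{gilbert} is restricted to inputs with a sparse representation. A guarantee for all inputs follows by viewing each patch as the input of a fully connected layer, at the price of $m\gtrsim nK^d$ channels. To our knowledge, no better bound was known.\\

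The number of channels that makes a Gaussian convolutional layer stably invertible has therefore remained open, with a gap from logarithmic to polynomial in $K$. We determine it up to a constant factor.

\begin{tcolorbox}[title={\textbf{Theorem 1 (Optimal number of channels).}}]
\textit{For every $d$ there are $C,c>0$ such that the following hold for all $n,m\geq1$ and $K\geq2$.}

\medskip
\textit{(i) If $m\geq C(n+\log K)$ then, with probability at least $1-e^{-m/C}$, the layers $\Phi_N$ satisfy, simultaneously for all $N$,}
\[
C^{-1}\leq\kappa_L\leq\kappa_U\leq C .
\]
\textit{(ii) With probability $1-o(1)$, for all multiples $N$ of $K$,}
\[
\kappa_U\geq\tfrac13K^{d/(4m)}\,\kappa_L .
\]
\textit{(iii) If $m\leq c\sqrt{\log K}/\log\log K$ then, with probability $1-o(1)$, the layer $\Phi_N$ fails to be one-to-one for all multiples $N$ of $K$.}

\medskip
\textit{Here $o(1)$ tends to zero as $K\to\infty$, uniformly in $n$ and $m$.}
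\end{tcolorbox}

Injectivity requires $m\geq n$, so (i) and (ii) show that a bounded condition number takes exactly order $n+\log K$ channels. In particular, the scaling law of \cite{haider} is correct in order, and it survives the activation. Part (iii) shows that the constant expansion rule of setting A does not carry over to shared weights.

Lower Lipschitz bounds for ReLU layers were first expressed through activated sub-frames in \cite{bruna}. The bound of \cite{puthawala} loses the square root of the number of neurons, which is $mN^d$ in our case. Freeman and Haider \cite{freeman} removed this loss by looking only at the neurons that are activated by the midpoint of $x$ and $y$, and our approach rests on their idea. Besides being independent of $N$, their inequality splits the pair $(x,y)$ into a midpoint, which selects the neurons, and a difference, which they measure. It thus suffices to prove two statements about a \textit{single} signal. Every signal activates a fixed fraction of the neurons in every cube of side about $K/2$, and on the cubes that carry its energy, a signal has too few small coefficients to fill such a fraction.

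The main difficulty is the first statement. Activation depends only on signs, so it has to be controlled even where the midpoint is tiny or changes by many orders of magnitude within one filter length. We handle this by choosing a separate scale for each position and each direction.

On each scale we need a uniform law of large numbers for cyclic convolutions. The closest result that we know is due to Cherapanamjeri and Nelson \cite{cn}. They prove such a law for randomized Hadamard transforms, with a number of blocks of the order of the fifth power of the logarithm of the dimension. We adopt their device of sorting the frequencies by magnitude and conditioning on one group after another. To reach the first power of the logarithm, we move each group to a nearby good position, in the spirit of transportation proofs of concentration \cite[Chapter 8]{blm}, and use that these moves are orthogonal. Filters as long as the signal also appear in phase retrieval from coded diffraction patterns, see \cite{huang}. There, every coefficient sees the whole signal, and the problem of local scales does not arise.\\

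Section \ref{sec:inj} fixes the notation, recalls the midpoint inequality, and proves part (iii) of Theorem 1 (Proposition \ref{prop:noninj}). Section \ref{sec:stab} proves parts (i) and (ii) (Corollary \ref{cor:main} and Proposition \ref{prop:lower}).

\section{Injectivity of convolutional ReLU layers}\label{sec:inj}

We first describe the layer by its activated sub-frames, and then show that for few channels one of them is too small to span.

\subsection{Frames and convolutions}

Write $g*z$ for the function $(j,t)\mapsto(g_j*z)(t)$ and $\Theta z=(mK^d)^{-1/2}\,g*z$, so that $\Phi_N=\relu\circ\,\Theta$. The coefficients at position $t$ depend on the values of $z$ in the \textit{window} $W_t=t-B$. A \textit{box} is a product of $d$ integer intervals, and its side lengths are their cardinalities. For $S\subseteq\ZZ^d$, let $z_S=z\one_S$ and $\mu_z(S)=\sum_{s\in S}\|z(s)\|^2$. For a finite set $R$ of positions we put
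\[
\av_R f=\frac1{m|R|}\sum_{j=1}^m\sum_{t\in R}f(j,t),\qquad
R^-=\bigcap_{t\in R}W_t,\qquad R^+=\bigcup_{t\in R}W_t .
\]

Throughout, $\gamma$ is a standard normal variable. We use three classical facts \cite{blm,ds}, in which $y$ is a standard Gaussian vector in a Euclidean space and $s>0$.
\begin{enumerate}
\item[(G1)] A standard Gaussian $m\times q$ matrix has norm at most $\sqrt m+\sqrt q+s$ with probability at least $1-e^{-s^2/2}$.
\item[(G2)] If $F$ is $L$-Lipschitz then $F(y)$ has variance at most $L^2$. Hence, by Cantelli's inequality, $\PP(F(y)\geq\EE F(y)-L)\geq\frac12$.
\item[(G3)] If $D$ is closed and $\PP(y\in D)\geq\frac12$ then $\PP(\dist(y,D)>s)\leq e^{-s^2/2}$.
\end{enumerate}

\subsection{The midpoint inequality}

For an $N$-periodic signal $z$, the \textit{activated} coordinates are
\[
I(z)=\{(j,t):1\leq j\leq m,\ t\in\ZZ_N^d,\ (g_j*z)(t)\geq0\}.
\]
Let $A(z)$ be the optimal lower frame bound of the corresponding rows of $\Theta$, that is, the minimum of $\sum_{(j,t)\in I(z)}(\Theta h)(j,t)^2$ over $\|h\|=1$.

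\begin{theorem}[Freeman and Haider, 2025]\label{thm:fh}
For all $N$-periodic $x$ and $y$,
\[
\tfrac14A\big(\tfrac{x+y}2\big)\|x-y\|^2\leq\|\Phi_N(x)-\Phi_N(y)\|^2 .
\]
\end{theorem}

This is \cite[Theorem 3.1]{freeman}, which also allows a bias. The reason is that $a\geq b$ and $a+b\geq0$ imply $\relu(a)-\relu(b)=\min(a,a-b)\geq\frac12(a-b)$.

Conversely, suppose that $A(z)=0$. Then some $h\neq0$ is annihilated by all activated rows. The other coefficients of $z$ are strictly negative, so $\Phi_N(z+\varepsilon h)=\Phi_N(z)$ for small $\varepsilon$.

\subsection{Injectivity of Gaussian layers - revisited}

For our negative results, we use signals that vanish outside the first input channel and regard them as scalar. For $\omega\in\ZZ_K^d$, let
\[
\hat g_j(\omega)=K^{-d/2}\sum_{s\in B}g_j(s)_1\,e^{-2\pi i\langle\omega,s\rangle/K}.
\]
If we take one frequency from each pair $\{\omega,-\omega\}$ with $\omega\neq-\omega$, these are independent complex Gaussians with density $\pi^{-1}e^{-|w|^2}$. Long filters have so many frequencies that, along some harmonic series, all $m$ of them act almost like the same multiple of the identity. A pulse train built from this series activates very few neurons.

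\begin{proposition}\label{prop:noninj}
There is $c>0$ such that for $m\leq c\sqrt{\log K}/\log\log K$, with probability $1-o(1)$, some $K$-periodic $z$ satisfies $|I(z)|<N^d$ for all multiples $N$ of $K$. In this case $A(z)=0$, and $\Phi_N$ is not one-to-one.
\end{proposition}

\begin{proof}
Let $r\geq2$ be the least even integer with $2^r\geq16rm$, and let $k=2rm=O(m\log 2m)$. Consider
\[
P(\theta)=\Big(\frac1{4m+1}\sum_{|l|\leq2m}e^{2\pi il\theta}\Big)^r=\sum_{|l|\leq k}p_le^{2\pi il\theta}.
\]
The $p_l$ are non-negative and sum to one. As $P\geq0$, the largest of them is $p_0$, so $p_0\geq1/(2k+1)$. The Dirichlet kernel is bounded in modulus by $1/(2\dist(\theta,\ZZ))$, and therefore
\begin{equation}\label{eq:pulse}
P(\theta)\leq2^{-r}\leq\frac1{8k}\qquad\text{if }\dist(\theta,\ZZ)\geq\frac1{4m+1}.
\end{equation}

Call an integer $1\leq a\leq K/(3k)$ \textit{resonant} if
\[
|\hat g_j(la,0,\dots,0)-1|\leq\frac1{8k}\qquad\text{for all }1\leq j\leq m,\ 1\leq l\leq k .
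\]
This event has probability at least $(64e^4k^2)^{-mk}=\exp(-O(m^2\log^22m))$, which exceeds $K^{-1/2}$ if $c$ is small and $K$ is large. Each set $\{a,2a,\dots,ka\}$ meets at most $k^2$ sets of the same form, so at least $\lfloor K/(3k)\rfloor/k^2$ of them can be chosen pairwise disjoint. The corresponding events are independent, and $k\leq\log K$ for large $K$. Thus, a resonant $a$ exists with probability $1-o(1)$.

For such an $a$, let $z(t)=P(at_1/K)-p_0$. Then
\begin{align*}
K^{-d/2}(g_j*z)(t)&=\sum_{0<|l|\leq k}p_l\,\hat g_j(la,0,\dots,0)\,e^{2\pi ilat_1/K}\\
&\leq P(at_1/K)-\frac1{2k+1}+\frac1{8k}.
\end{align*}
By \eqref{eq:pulse}, this is negative unless $\dist(at_1/K,\ZZ)<1/(4m+1)$. Modulo one, $at_1/K$ is equidistributed on the multiples of $1/q$, where $q=K/\gcd(a,K)\geq3k$. So the activated fraction of the $mN^d$ coordinates is at most $\frac2{4m+1}+\frac1{3k}<\frac1m$.
\end{proof}

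\section{Optimal channel numbers for stability}\label{sec:stab}

We now bound $A(z)$ from below, uniformly in $z$ and $N$. We say that a statement holds \textit{for wide layers} if there is a $C$ such that it has probability at least $1-e^{-m/C}$ whenever $m\geq C(n+\log K)$. The constant may depend on $d$ and on parameters fixed in advance, but not on $n$, $m$, $K$, or $N$. Any fixed number of such statements hold together for wide layers, and we may always assume $m\geq n$.

\subsection{Size of the coefficients}

We start with an upper frame bound that holds on boxes of all shapes at once.

\begin{lemma}\label{lem:norm}
There is $C_0=C_0(d)$ such that the following holds for wide layers. For every box $R$ with sides $\ell_i\leq K$, every integer $r\geq1$, and every $z$ supported in a box with sides at most $r\ell_i$,
\[
\av_R(g*z)^2\leq C_0\big(1+r^dn/m\big)\|z\|^2 .
\]
\end{lemma}

\begin{proof}
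Let $S$ be the supporting box. Only the filter entries in $B'=B\cap(R-S)$ are used on $R$. Starting from its lowest corner, cut $B'$ along a grid of mesh $(\ell_1,\dots,\ell_d)$ into $q\leq(2r)^d$ cells $B_a$. On $R$ we have
\[
g_j*z=\sum_a(g_j\one_{B_a})*z_{R-B_a},
\]
and every point lies in at most $2^d$ of the sets $R-B_a$. For $\omega\in[0,1]^d$, let $G(\omega)$ be the $m\times nq$ matrix whose $j$-th row lists the vectors $\sum_{s\in B_a}g_j(s)e^{-2\pi i\langle\omega,s\rangle}$. Plancherel's theorem on $\ZZ^d$ gives
\[
m|R|\,\av_R(g*z)^2\leq2^d\sup_\omega\|G(\omega)\|^2\,\|z\|^2 .
\]

For fixed $\omega$, the real and imaginary parts of $G(\omega)$ are each distributed as a standard Gaussian matrix times a diagonal matrix of norm at most $\sqrt{|R|}$. By (G1),
\[
\|G(\omega)\|\leq2\sqrt{|R|}\,\big(3\sqrt m+\sqrt{nq}\big)
\]
except with probability $2e^{-2m}$. Bernstein's inequality for trigonometric polynomials bounds each partial derivative of $G$ by $2\pi K\sup\|G\|$. Hence, $\sup\|G\|$ is at most twice the maximum over a uniform grid of $(13dK)^d$ points. Finally, $G$ depends only on $B'$ and the $\ell_i$, for which there are at most $K^{3d}$ choices. A union bound completes the proof.
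\end{proof}

\subsection{Distribution of the coefficients}

Next, we show that the coefficients of \textit{every} signal look like a Gaussian sample. We begin with cyclic convolutions. A direct union bound is not available, since a pure tone sees only $O(m)$ independent Gaussians, while a net of all signals is exponentially large in the signal length.

\begin{proposition}\label{prop:cyclic}
For $0<\delta<1$ there is $C_\delta$ with the following property. Let $\Gamma$ be a finite abelian group, $\emptyset\neq R\subseteq\Gamma$, and $\lambda=\sqrt{|\Gamma|/|R|}$. Let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $H=\ell_2(\Gamma;\RR^n)$, and let $\varphi:\RR\to\RR$ be $1$-Lipschitz. If $m\geq C_\delta(n+\log|\Gamma|)$ then, with probability at least $1-2e^{-\delta^2m}$,
\[
\av_R\varphi(g*z)\geq\EE\varphi(\|z\|\gamma)-27\lambda\delta\qquad\text{for all }z\in H,\ \|z\|\leq1,
\]
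where $*$ is the convolution on $\Gamma$.
\end{proposition}

\begin{proof}
The space $H$ is the orthogonal sum of the subspaces $V$ of signals with spectrum in a pair of characters $\{\chi,\bar\chi\}$. Each has dimension at most $2n$ and is invariant under translations and under the reflection $s\mapsto-s$. We write $P_E$ for the orthogonal projection onto a subspace $E$, acting on $H^m$ componentwise. By Plancherel and Cauchy--Schwarz, all $y\in H^m$ and $z\in H$ satisfy
\begin{equation}\label{eq:planch}
\av_R(y*z)^2\leq\frac{\lambda^2}m\sum_V\|P_Vy\|^2\,\|P_Vz\|^2 .
\end{equation}

\textit{Step 1: discretization.} In the unit sphere of each $V$, choose a $\delta$-net with at most $(3/\delta)^{2n}$ points. Let $\mathcal A$ consist of all these points, multiplied by all factors in $[0,1]\cap\delta|\Gamma|^{-1/2}\ZZ$. Let $\mathcal N$ be the set of $z$ with $\|z\|\leq1$ and $P_Vz\in\mathcal A$ for all $V$. By rounding the norms of the components down, we see that every point of the unit ball is within $2\delta$ of $\mathcal N$. On $\mathcal N$, the value $\|z\|^2$ is a multiple of $\delta^2/|\Gamma|$. If $C_\delta$ is large, then $m\geq n$, $\delta^2m\geq1$, and both $|\mathcal A|$ and the number of values of $\|z\|$ on $\mathcal N$ are at most $e^{\delta^2m}$.

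Apply (G1) to the real and imaginary parts of the $m\times n$ matrices of unitary Fourier coefficients of $g$. All of these matrices have norm at most $8\sqrt m$, except with probability $2|\Gamma|e^{-2m}\leq e^{-\delta^2m}$. Then $\av_R(g*z)^2\leq64\lambda^2\|z\|^2$ for all $z$. Passing to a nearest point of $\mathcal N$ thus costs at most $16\lambda\delta+2\delta$, and it remains to prove the claim on $\mathcal N$ with error $9\lambda\delta$.

\textit{Step 2: a corrected filter.} Fix $z\in\mathcal N\setminus\{0\}$ and list its non-zero components $P_Vz$ by non-increasing norm, with a fixed rule for ties. For $k=0,\dots,q$, let $z_k$ be the sum of the components at positions $2^k,\dots,2^{k+1}-1$, where the last group may be incomplete. Let $E_k$ be the sum of the corresponding spaces $V$, and let $a_k$ be the largest norm in the group. We have $a_k\leq2^{-k/2}$, and $2^{k-1}a_k^2\leq\|z_{k-1}\|^2$ for $k\geq1$. Hence,
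\begin{equation}\label{eq:ak}
\sum_ka_k\leq4,\qquad\sum_k2^ka_k^2\leq3 .
\end{equation}
For $k\geq-1$, let $\sigma_k^2=\|z\|^2-\sum_{i\leq k}\|z_i\|^2$ and $\varphi_k(u)=\EE\varphi(u+\sigma_k\gamma)$. These functions are $1$-Lipschitz, and $\varphi_q=\varphi$.

We define $y_k\in E_k^m$ and $U_k=\sum_{i\leq k}y_i*z_i$ recursively, starting from $U_{-1}=0$. By \eqref{eq:planch}, the function
\[
F_k(y)=\av_R\varphi_k(U_{k-1}+y*z_k),\qquad y\in E_k^m,
\]
is Lipschitz with constant $L_k=\lambda a_k/\sqrt m$. For a standard Gaussian $y\in E_k^m$, every entry of $y*z_k$ is centered normal with variance $\|z_k\|^2$. So the Gaussian mean of $F_k$ equals $\av_R\varphi_{k-1}(U_{k-1})$, and by (G2) the closed set
\[
D_k=\{y\in E_k^m:F_k(y)\geq\av_R\varphi_{k-1}(U_{k-1})-L_k\}
\]
has Gaussian measure at least $\frac12$. Let $y_k$ be the lexicographically first among the points of $D_k$ nearest to $P_{E_k}g$. Telescoping and \eqref{eq:ak} give
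\begin{equation}\label{eq:tele}
\av_R\varphi(U_q)\geq\varphi_{-1}(0)-\sum_kL_k\geq\EE\varphi(\|z\|\gamma)-4\lambda\delta .
\end{equation}

\textit{Step 3: the correction is small.} The construction up to stage $k$ depends on $z$ only through $(\|z\|,z_0,\dots,z_k)$. This tuple is specified by one norm and $2^{k+1}-1$ elements of $\mathcal A$, so it takes at most $\exp(2^{k+1}\delta^2m)$ values. For a fixed value, $D_k$ is determined by $P_{E_0}g,\dots,P_{E_{k-1}}g$, which are independent of $P_{E_k}g$. By (G3) and a union bound,
\[
\|P_{E_k}g-y_k\|^2\leq2^{k+3}\delta^2m\qquad\text{for all }z\in\mathcal N\setminus\{0\}\text{ and all }k,
\]
except with probability $\sum_{k\geq0}\exp(-2^{k+1}\delta^2m)\leq e^{-\delta^2m}$. Since the $E_k$ have disjoint spectra, $g*z-U_q=\big(\sum_k(P_{E_k}g-y_k)\big)*z$. Now \eqref{eq:planch} and \eqref{eq:ak} yield
\[
\av_R(g*z-U_q)^2\leq\frac{\lambda^2}m\sum_ka_k^2\,2^{k+3}\delta^2m\leq24\lambda^2\delta^2 .
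\]
Replacing $U_q$ by $g*z$ in \eqref{eq:tele} therefore costs at most $5\lambda\delta$.
\end{proof}

For the filters in \eqref{eq:layer}, parts of the signal enter and leave the window as $t$ moves. On small boxes these parts carry little energy on average, which lets us return to the cyclic case.

\begin{corollary}\label{cor:local}
Fix a $1$-Lipschitz function $\varphi$, an integer $r\geq1$, and $0<\varepsilon<1$. The following holds for wide layers. For every box $R$ with sides $\ell_i\leq K$ and every $z$ with $\|z\|\leq1$ that is supported in a box with sides at most $r\ell_i$,
\[
\av_R\varphi(g*z)\geq\min_{t\in R}\EE\varphi\big(\sqrt{\mu_z(W_t)}\,\gamma\big)-\varepsilon .
\]
\end{corollary}

\begin{proof}
Choose an integer $M$ with $(1+\sqrt{2C_0})\sqrt{4d/M}\leq\varepsilon/2$. Split the $i$-th side of $R$ into $\min(M,\ell_i)$ intervals whose lengths differ by at most one. All of them have length at least $\ell_i/(2M)$, and those with more than one point have length at most $2\ell_i/M$. For each resulting sub-box $T$, put
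\[
z'_T=z_{T^-},\qquad z''_T=z_{T^+\setminus T^-},
\]
so that $g*z=g*z'_T+g*z''_T$ on $T$.

A point $s$ lies in $T^+\setminus T^-$ only if, for some $i$, the $i$-th side of $T$ meets both $s_i+\{0,\dots,K-1\}$ and its complement. In each direction at most two intervals do so, and they have more than one point. Hence,
\begin{equation}\label{eq:bdry}
\sum_T\frac{|T|}{|R|}\,\|z''_T\|^2\leq\frac{4d}M .
\end{equation}
For $m\geq(2Mr)^dn$, Lemma \ref{lem:norm} gives $\av_T|g*z''_T|\leq\sqrt{2C_0}\,\|z''_T\|$.

If $z'_T\neq0$, it is supported in a box $S\subseteq T^-$ with sides at most $r\ell_i$. Then $B'=T-S$ is contained in $B$, and $|B'|\leq(3Mr)^d|T|$. Let $\Gamma$ be $\ZZ^d$ modulo the side lengths of $B'$. The box $B'$ is mapped bijectively onto $\Gamma$, and $T$ and $S$ are mapped injectively. On $T$, the function $g_j*z'_T$ agrees with the cyclic convolution of $g_j|_{B'}$ and $z'_T$. Up to a common translation of $T$ and $S$, there are at most $K^{3d}$ choices for $B'$ and $T$. We apply Proposition \ref{prop:cyclic} to each of them, with $27(3Mr)^{d/2}\delta=\varepsilon/2$. For wide layers we obtain, for all $T$,
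\[
\av_T\varphi(g*z)\geq\EE\varphi(\|z'_T\|\gamma)-\varepsilon/2-\sqrt{2C_0}\,\|z''_T\| .
\]
For $t\in T$, the numbers $\|z'_T\|$ and $\sqrt{\mu_z(W_t)}$ differ by at most $\|z''_T\|$. The claim follows by averaging over $T$ and using \eqref{eq:bdry} with Cauchy--Schwarz.
\end{proof}

\subsection{Density of the activated coordinates}

The error in Corollary \ref{cor:local} is additive, so it says nothing about signs at positions where $\mu_z(W_t)$ is comparatively small. For a rapidly growing signal, these are almost all positions of a large box. However, the energy of such a signal lies near the front of each window, so that only a short piece of each filter is effectively in use. The next lemma finds the length $\ell$ of this piece. Moving the window back by less than $\ell$ loses little energy, while the energy far behind the front decays on the scale $\ell$.

\begin{lemma}\label{lem:scale}
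For $0<\theta<1$ and $p\geq1$ there is $C_1$ with the following property. Let $a$ be a locally finite non-negative measure on $\ZZ$, let $L\geq1$ be an integer, and put $F(b)=a((b-L,b])$. Among any $L$ consecutive integers $b$, all but at most $\theta L$ admit an integer $\ell\geq1$ with
\begin{align}
a((b-\ell+1,b])&\leq\theta F(b),\label{eq:front}\\
a((b-L,b-s])&\leq C_1(\ell/s)^pF(b)\qquad\text{for all integers }s\geq1.\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
We may assume that $b$ ranges over $[0,L)$. Let $\lambda=1+\theta^2$, and choose $\eta>0$ with $\eta\big(3+2/(\lambda^{1/p}-1)\big)\leq\theta$. Put $P(b)=a([0,b])\leq F(b)$. Let $b^*$ be the first $b$ with $P(b)>\theta F(b)$, or $b^*=L$ if there is none.

For $b<b^*$ we take $\ell=b+1$, which gives \eqref{eq:front}. We discard the at most $\eta L$ values with $\ell<\eta L$. For the others, \eqref{eq:tail} holds with constant $\eta^{-p}$, because its left side is at most $F(b)$ and vanishes for $s\geq L$.

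To treat $b\geq b^*$, consider the non-decreasing function $M(v)=a((b^*-L,v])$. For $b^*\leq b<L$ we have
\begin{equation}\label{eq:M}
0<M(b)=F(b^*)+P(b)-P(b^*)\leq P(b)/\theta\leq F(b)/\theta .
\end{equation}
The level sets $J_k=\{v\in(-L,L):\lambda^k\leq M(v)<\lambda^{k+1}\}$, $k\in\ZZ$, are consecutive intervals, possibly empty, of total length at most $2L$. Call $k$ \textit{regular} if
\[
|J_{k-i}|\leq\eta^{-1}\lambda^{i/p}|J_k|\qquad\text{for all }i\geq0 .
\]
Any other $k$ satisfies $|J_k|\leq\eta\sum_{i\geq1}\lambda^{-i/p}|J_{k-i}|$. The irregular intervals thus have total length at most $2\eta L/(\lambda^{1/p}-1)$, and we discard them. For $b$ in a regular $J_k$, we take $\ell=b-\min J_k+1$ and discard $b$ if $\ell<\eta|J_k|$. This removes at most $2\eta L$ further values, so at most $\theta L$ are discarded altogether.

Let $b\in J_k$ be one of the remaining values with $b\geq b^*$. The left side of \eqref{eq:front} equals $M(b)-M(\min J_k)\leq\theta^2M(b)$, which is at most $\theta F(b)$ by \eqref{eq:M}. The left side of \eqref{eq:tail} is at most $M(b-s)$. If this is positive, then $b-s\in J_{k-i}$ for some $i\geq0$, and regularity gives
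\[
s\leq|J_{k-i}|+\dots+|J_k|\leq C'\lambda^{i/p}\ell,\qquad C'=\eta^{-2}/(1-\lambda^{-1/p}).
\]
Hence, $M(b-s)\leq\lambda^{1-i}M(b)\leq\lambda\theta^{-1}(C'\ell/s)^pF(b)$.
\end{proof}

We can now rule out the behavior seen in Proposition \ref{prop:noninj}. No decay or boundedness of the signal is assumed.

\begin{theorem}\label{thm:density}
There is $\beta=\beta(d)>0$ such that the following holds for wide layers. For every $z:\ZZ^d\to\RR^n$ and every cube $Q$ of side $\lceil K/2\rceil$,
\[
\av_Q\one[g*z\geq0]\geq\beta .
\]
\end{theorem}

\begin{proof}
Let $\varphi(u)=\min(1,\relu(u))\leq\one[u\geq0]$. The function $\sigma\mapsto\EE\varphi(\sigma\gamma)$ is increasing on $[0,\infty)$, and we set $\beta_0=\EE\varphi(2^{-(d+2)/2}\gamma)$. Let $\theta=2^{-d-5}/d$ and $p=d+2$, and take $C_1\geq16^p$ as in Lemma \ref{lem:scale}. We assume the conclusions of Lemma \ref{lem:norm} and of Corollary \ref{cor:local}, the latter for $\varphi$, $\varepsilon=\beta_0/4$, and a large integer $r=r(d)\geq8$ that is chosen below.

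If $K<8$, we apply Corollary \ref{cor:local} to $R=\{t\}$ and the normalization of $z_{W_t}$. At each $t$, a fraction of at least $3\beta_0/4$ of the channels is then activated, and all of them are if $z_{W_t}=0$. From now on, let $K\geq8$, $w=\lfloor K/8\rfloor$, and $L=K+w\leq16w$.

\textit{Step 1: good positions.} Choose a cube $Q_0$ of side $w$ with $Q_0-\{0,\dots,w\}^d\subseteq Q$. For $b\in Q_0$, the enlarged window $\Omega_b=b-\{0,\dots,L-1\}^d$ is the union of the $2^d$ windows $W_{b-v}$ with $v\in\{0,w\}^d$. By the pigeonhole principle, there is one $v$ such that
\begin{equation}\label{eq:corner}
\mu_z(W_{b-v})\geq2^{-d}\mu_z(\Omega_b)
\end{equation}
for at least $2^{-d}w^d$ points $b\in Q_0$. We may assume $v=0$. Indeed, in each direction with $v_i=w$, reflect the signal by $s_i\mapsto-s_i$ and the filters by $s_i\mapsto K-1-s_i$. This reflects the output by $t_i\mapsto K-1-t_i$ and preserves the two conclusions that we assumed.

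For each direction $i$ and each of the $w^{d-1}$ lines through $Q_0$ in this direction, we apply Lemma \ref{lem:scale}. Here, $a(\{s\})$ is the $\mu_z$-mass of the points with $i$-th coordinate $s$ whose other coordinates range as in $\Omega_b$, so that $F(b_i)=\mu_z(\Omega_b)$. In total, at most $dw^{d-1}\theta L\leq2^{-d-1}w^d$ points are exceptional. Hence, at least $2^{-d-1}w^d$ points $b$ satisfy \eqref{eq:corner} and have scales $\ell_1,\dots,\ell_d$ obeying \eqref{eq:front} and \eqref{eq:tail}. We call them \textit{good}. Replacing $\ell_i$ by $\min(\ell_i,w)$ preserves both inequalities, since $L\leq16w$ and $C_1\geq16^p$.

\textit{Step 2: a box at each good position.} We claim that every good $b$ lies in a box $R\subseteq Q$ with
\begin{equation}\label{eq:box}
\av_R\one[g*z\geq0]\geq\beta_0/2 .
\end{equation}
If $\mu_z(\Omega_b)=0$, take $R=\{b\}$. Otherwise, let $S_\rho=\prod_i(b_i-\rho\ell_i,b_i]$ for integers $\rho\geq1$, and take $R=S_1$. Since $R^+\subseteq\Omega_b$ and only signs matter, we may assume that $z$ is supported in $\Omega_b$ and that $\|z\|=1$. Then \eqref{eq:tail} gives
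\begin{equation}\label{eq:shell}
\mu_z(\ZZ^d\setminus S_\rho)\leq dC_1\rho^{-d-2}.
\end{equation}
For $t\in R$, every point of $W_b\setminus W_t$ has its $i$-th coordinate in $(b_i-\ell_i+1,b_i]$ for some $i$. By \eqref{eq:corner}, \eqref{eq:front}, and \eqref{eq:shell},
\[
\mu_z(W_t\cap S_r)\geq2^{-d}-d\theta-dC_1r^{-d-2}\geq2^{-d-2}
\]
if $r$ is large. Corollary \ref{cor:local} therefore yields $\av_R\varphi(g*z_{S_r})\geq3\beta_0/4$.

We split the rest of $z$ along the shells $S_{2\rho}\setminus S_\rho$ with $\rho=r,2r,4r,\dots$. By Lemma \ref{lem:norm} and \eqref{eq:shell},
\[
\av_R|g*(z-z_{S_r})|\leq\sum_\rho\big(2C_0(2\rho)^d\,dC_1\rho^{-d-2}\big)^{1/2}=\frac{2\,(2^{d+1}dC_0C_1)^{1/2}}r .
\]
This is at most $\beta_0/4$ if $r$ is large, and \eqref{eq:box} follows.

\textit{Step 3: from boxes to the cube.} Let $f(t)\in[0,1]$ be the activated fraction of the channels at $t\in Q$, and let $f=0$ outside $Q$. Let $\mathcal Mf(b)$ be the supremum of the averages of $f$ over all boxes containing $b$. This strong maximal function is dominated by the composition of $d$ one-dimensional Hardy--Littlewood maximal operators, so $\|\mathcal Mf\|_2^2\leq C_2\|f\|_2^2$ with $C_2=C_2(d)$ \cite{stein}. By \eqref{eq:box},
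\[
2^{-d-1}w^d\,(\beta_0/2)^2\leq\|\mathcal Mf\|_2^2\leq C_2\sum_{t\in Q}f(t).
\]
As $|Q|\leq(16w)^d$, the theorem follows.
\end{proof}

\subsection{Stability of convolutional ReLU layers}

We now combine the density of the activated coordinates of $z$ with the scarcity of small coefficients of $h$. Nothing needs to be known about how the two signals are related.

\begin{theorem}\label{thm:frame}
There are $A_d,B_d>0$ such that, for wide layers, we have $\|\Theta\|^2\leq B_d$ and $A(z)\geq A_d$ for all $N$ and all $N$-periodic $z$.
\end{theorem}

\begin{proof}
Let $\sigma_0^2=1/(2\cdot3^d)$, and choose $0<\tau<1$ with $\PP(\sigma_0|\gamma|<2\tau)\leq\beta/4$. The function $\psi(u)=\min(\tau,\relu(|u|-\tau))$ is $1$-Lipschitz and satisfies
\[
\psi(u)\leq\tau\,\one[|u|>\tau],\qquad\EE\psi(\sigma\gamma)\geq\tau(1-\beta/4)\quad\text{for }\sigma\geq\sigma_0 .
\]
We assume the conclusions of Lemma \ref{lem:norm}, Theorem \ref{thm:density}, and Corollary \ref{cor:local}, the latter for $\psi$, $r=3$, and $\varepsilon=\tau\beta/4$.

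Let $z$ and $h$ be $N$-periodic, and let $k=\lceil K/2\rceil$. We let $Q$ run through the translates of a fixed cube of side $k$ by $\{0,\dots,N-1\}^d$. The side of $Q^-$ is at least $k$ and that of $Q^+$ is at most $3k$. For every $N$-periodic $f$,
\begin{equation}\label{eq:sum}
\sum_Q\av_Qf=\frac1m\sum_{j=1}^m\sum_{t\in\ZZ_N^d}f(j,t),\qquad\sum_Q\mu_h(Q^\pm)=|Q^\pm|\,\|h\|^2 .
\end{equation}
Lemma \ref{lem:norm} gives $\av_Q(g*h)^2\leq C_0(1+3^d)\mu_h(Q^+)$. Summing over $Q$ proves the bound on $\|\Theta\|$.

Call $Q$ \textit{heavy} if $\mu_h(Q^-)>\sigma_0^2\mu_h(Q^+)$. The other cubes contribute at most $\sigma_0^2(3k)^d\|h\|^2=\frac12k^d\|h\|^2$ to $\sum_Q\mu_h(Q^-)$, so
\begin{equation}\label{eq:heavy}
\sum_{Q\text{ heavy}}\mu_h(Q^+)\geq\sum_{Q\text{ heavy}}\mu_h(Q^-)\geq\tfrac12k^d\|h\|^2 .
\end{equation}
For heavy $Q$, we apply Corollary \ref{cor:local} to the normalization of $h_{Q^+}$. Each window $W_t$ with $t\in Q$ contains $Q^-$, and therefore
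\[
\av_Q\one\big[(g*h)^2>\tau^2\mu_h(Q^+)\big]\geq1-\beta/2 .
\]
By Theorem \ref{thm:density}, at least a fraction $\beta/2$ of the coordinates over $Q$ both have this property and are activated by $z$. We deduce
\begin{align*}
\sum_{(j,t)\in I(z)}(\Theta h)(j,t)^2
&=K^{-d}\sum_Q\av_Q\big(\one[g*z\geq0]\,(g*h)^2\big)&&\text{by \eqref{eq:sum},}\\
&\geq K^{-d}\sum_{Q\text{ heavy}}\tfrac12\beta\tau^2\mu_h(Q^+)\\
&\geq2^{-d-2}\beta\tau^2\|h\|^2&&\text{by \eqref{eq:heavy}.}
\end{align*}
\end{proof}

Since $\relu$ is $1$-Lipschitz, $\kappa_U\leq\|\Theta\|$. Together with Theorem \ref{thm:fh}, this gives part (i) of Theorem 1.

\begin{corollary}\label{cor:main}
For wide layers and all $N$, the Lipschitz bounds of $\Phi_N$ satisfy
\[
\tfrac12\sqrt{A_d}\leq\kappa_L\leq\kappa_U\leq\sqrt{B_d}.
\]
\end{corollary}

The same bounds hold if the channels carry independent centered Gaussian biases with a common variance of any size. Such biases are distributed as the response to one additional input channel on which the signal is constant, and Theorem \ref{thm:density} applies to the extended signal.

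The input can also be recovered quickly. Given $y=\Phi_N(x_0)$, the function $x\mapsto\frac12\|\Phi_N(x)\|^2-\langle y,\Theta x\rangle$ has the gradient $\Theta^*(\Phi_N(x)-y)$, which is $B_d$-Lipschitz and vanishes at $x_0$. The function is $\kappa_L^2$-strongly convex, because $(\relu(a)-\relu(b))(a-b)\geq(\relu(a)-\relu(b))^2$. Hence, gradient descent converges to $x_0$ at a linear rate that depends only on $d$.

It remains to show that the logarithm is needed, which is part (ii) of Theorem 1. The obstruction is the spread of the frequency response that was observed in \cite{haider}.

\begin{proposition}\label{prop:lower}
With probability $1-o(1)$, we have $\kappa_U\geq\frac13K^{d/(4m)}\kappa_L$ for all multiples $N$ of $K$.
\end{proposition}

\begin{proof}
Let $\omega\in\ZZ_K^d$ with $\omega\neq-\omega$, and let $x(t)=\cos(2\pi\langle\omega,t\rangle/K)$ in the first channel. Then $\|\Theta x\|^2=X_\omega\|x\|^2$, where $X_\omega=\frac1m\sum_j|\hat g_j(\omega)|^2$. As $\Phi_N(x)-\Phi_N(-x)=\Theta x$, we get
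\[
\kappa_L\leq\tfrac12\sqrt{X_\omega}\leq\kappa_U .
\]
There are $\nu\geq(K^d-2^d)/2$ independent variables $X_\omega$, and each is the mean of $m$ independent standard exponentials.

Let $\xi=eK^{-d/(2m)}$. If $\xi>1$, the claim follows from $\kappa_U\geq\kappa_L$. Otherwise,
\[
\PP(X_\omega\leq\xi)\geq e^{-m\xi}\frac{(m\xi)^m}{m!}\geq(\xi/e)^m=K^{-d/2},
\]
while $\PP(X_\omega\geq\frac12)\geq\frac18$ by the Paley--Zygmund inequality. Each of the two events occurs for some $\omega$, except with probability $\exp(-\nu K^{-d/2})+(7/8)^\nu=o(1)$. Then $\kappa_U\geq(2\xi)^{-1/2}\kappa_L\geq\frac13K^{d/(4m)}\kappa_L$.
\end{proof}

Our constants are large, so the gain over the patchwise bound $nK^d$ concerns long filters. No ReLU layer has a condition number below $\sqrt2$ \cite{xia}, and our argument does not approach this value.

\begin{problem}
Does $\sup_N\kappa_U/\kappa_L$ converge to $\sqrt2$ in probability as $m/(n+\log K)\to\infty$?
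\end{problem}

While Theorem 1 settles the order of $m$ for stability, it leaves a gap for injectivity alone.

\begin{problem}
For $n=1$, where between $\sqrt{\log K}/\log\log K$ and $\log K$ lies the number of channels at which $\Phi_N$ becomes one-to-one for all $N$?
\end{problem}

\end{document}
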